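# Bayesian wavelet rules under $L_1$ loss: exact maxisets, and sharp lower bounds in the Haar basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under quadratic loss, Autin, Picard and Rivoirard showed that large variance Gaussian priors have the same maxiset as heavy-tailed priors and thresholding, namely the intersection of a Besov space and a weak Besov space. We determine the maxisets of these rules under $L_1$ loss. They keep the classical form if and only if the wavelet basis has a non-cancellation property. This property holds for Strömberg's piecewise linear wavelet and fails for the Haar basis. When it fails, soft thresholding and the posterior median for a narrow Laplace slab have a strictly larger maxiset than hard thresholding and large variance Gaussian priors. For the Haar basis, and priors under which the estimated coefficients are i.i.d., we find the exact loss in rate on this larger set. At noise level $\epsilon$ and smoothness $s$, the best Gaussian spike and slab rule loses a factor $\log^{1/2}(1/\epsilon)$, and the best posterior mean over all symmetric priors loses $\log^{s/(2+4s)}(1/\epsilon)$.

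*Key words and phrases:* maxiset, $L_1$ loss, Bayesian methods, thresholding, conditional bases.

## 1 Introduction

A standard way to build a Bayesian wavelet estimator is to give the coefficients independent priors
$$\beta_{jk}\sim \frac{1}{1+w}\,\delta(0)+\frac{w}{1+w}\,\frac1\tau\gamma\Big(\frac{\cdot}{\tau}\Big),\tag{1}$$
and to take the posterior mean or median. See [Abramovich et al., 1998] for Gaussian $\gamma$, and [Johnstone and Silverman, 2005] for heavy-tailed $\gamma$. Such rules can be compared through their maxisets, the sets of functions that they estimate at a given rate. [Rivoirard, 2005] found the maxisets of heavy-tailed rules. [Autin et al., 2006] proved that large variance Gaussian priors (LVGP) do equally well under quadratic loss. For both families, the mean and the median have the maxiset of hard and soft thresholding. They also remarked that most of their results extend to other losses.

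For thresholding under $L_p$ loss with $1<p<\infty$, the maxiset is known from [Kerkyacharian and Picard, 2000] and [Cohen et al., 2001]. These results use the unconditionality of the wavelet basis, which fails in $L_1$. Bayesian rates in $L_1$ are available over Besov balls ([Johnstone and Silverman, 2005], [Agapiou et al., 2025]), and [Bertin and Rivoirard, 2009] found sup-norm maxisets of kernel rules. We know of no exact $L_1$ maxiset for thresholding or Bayesian rules.

This leads to our question. Do Gaussian priors remain as good as the others under $L_1$ loss? The answer depends on the basis. Put
$$L=\sqrt{\log(1/\epsilon)},\qquad t_\epsilon=\epsilon L,\qquad \alpha=\frac{2s}{1+2s}\quad(s>0).$$
At the rate $t_\epsilon^\alpha$, we show that hard thresholding and the LVGP and heavy-tailed rules of [Autin et al., 2006] share an explicit maxiset $\mathcal H$. Soft thresholding and the posterior median for a narrow Laplace slab share a maxiset $\mathcal S\supset\mathcal H$. Either both sets equal the classical space, or all three are different. The first case occurs for Strömberg's wavelet and the second for the Haar basis. We do not decide which case holds for the other Daubechies wavelets.

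For the Haar basis we then measure the gap. Consider priors that are i.i.d. over the estimated coefficients and depend arbitrarily on $\epsilon$. The following rates are attained at every function of $\mathcal S$, and the last two cannot be improved within their classes.

| Rule | Rate on $\mathcal S$ |
|---|---|
| Posterior median, narrow Laplace slab | $t_\epsilon^\alpha$ |
| Best posterior mean, any symmetric prior | $L^{\alpha/2}\,t_\epsilon^\alpha$ |
| Best posterior mean or median, Gaussian slab | $L\,t_\epsilon^\alpha$ |

In $L_1$, the biases of many resolution levels can cancel. The random errors cannot, but they are smaller than the threshold by a factor $L$, unless the rule has a jump that amplifies them. We show that Gaussian rules and posterior means cannot suppress the noise and keep the signal without such a jump.

Section 2 describes the model and the rules, and Section 3 introduces the functional spaces. Section 4 gives the maxisets. Section 5 contains the lower bounds. The Appendix treats Strömberg's wavelet.

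## 2 Model and Bayesian rules

We observe $f\in L_2([0,1])$ in white noise of level $\epsilon$. We assume $\int f=0$, since the mean can be estimated with error of order $\epsilon$. Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be a periodized orthonormal wavelet basis whose scaling function and wavelet are bounded and decay exponentially. Compact support is allowed. The observations are
$$y_{jk}=\beta_{jk}+\epsilon Z_{jk},\qquad \beta_{jk}=\langle f,\psi_{jk}\rangle,$$
with $Z_{jk}$ i.i.d. $\mathcal N(0,1)$. We also write $I=(j,k)$. The letters $Z,Z'$ denote independent standard normal variables, and $c,C$ denote positive constants.

Let $P_j$ be the projection on the levels below $j$. We use the standard bounds
$$\|\psi_{jk}\|_1\le C2^{-j/2},\qquad \sum_k|\psi_{jk}|\le C2^{j/2},\qquad \|P_jg\|_1\le C\|g\|_1 .\tag{2}$$
The second one gives, at every level,
$$2^{-j/2}\sum_k|\langle g,\psi_{jk}\rangle|\le C\|g\|_1.\tag{3}$$

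As in [Autin et al., 2006], our estimators have the form
$$\hat f_\epsilon=\sum_{j<j_\epsilon}\sum_k\epsilon\,d_\epsilon(y_{jk}/\epsilon)\,\psi_{jk},\qquad 2^{j_\epsilon}\le t_\epsilon^{-2}<2^{j_\epsilon+1},\tag{4}$$
with $d=d_\epsilon$ odd. For a Bayesian rule, $d(y)$ is the posterior mean or median of $\theta=\beta_{jk}/\epsilon$ given $\theta+Z=y$. It is nondecreasing, because the likelihood ratio is monotone.

### 2.1 Gaussian priors

A *Gaussian rule* is the posterior mean or median for (1), with $\gamma$ the standard normal density and arbitrary $w(\epsilon),\tau(\epsilon)>0$. With $b=\tau^2/(\epsilon^2+\tau^2)$, the posterior of $\theta$ is
$$\frac{\delta(0)+\Omega(y)\,\mathcal N(by,b)}{1+\Omega(y)},\qquad \Omega(y)=w\sqrt{1-b}\;e^{by^2/2}.\tag{5}$$
The *LVGP rules* have $b=1-t_\epsilon$ and
$$w\text{ continuous},\qquad \epsilon^{q}\le w(\epsilon)\le\epsilon^{16}\quad\text{for some $q$ and all small }\epsilon.\tag{6}$$

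### 2.2 Heavy-tailed priors

Let $\gamma$ be symmetric, positive, unimodal and continuous, with $(\log\gamma)'$ bounded outside a compact set. The *heavy-tailed rules* are the posterior mean and median for (1), with $\tau=\epsilon$ and $w$ as in (6). Condition (6) covers all the weights in Theorems 2 and 3 of [Autin et al., 2006].

The *narrow Laplace median* is the posterior median for (1) with
$$\gamma(x)=\tfrac12e^{-|x|},\qquad w=1,\qquad \tau=\frac{\epsilon}{6L}.$$

### 2.3 Two types of rules

Let $d^H_T(y)=y\mathbf 1\{|y|>T\}$ and $d^S_T(y)=\operatorname{sign}(y)(|y|-T)_+$.

**Definition 1.** A rule is of *hard type* if there is a continuous $T=T(\epsilon)$, with $\sqrt{32}\,L\le T\le CL$, such that for small $\epsilon$ the function $e=|d_\epsilon-d_T^H|$ satisfies
$$e\le C\epsilon\ \text{ on }[0,T/2],\qquad e\le C\ \text{ on }[0,\infty)\setminus[T-1,T+1],\qquad\int_{T-1}^{T+1}e\le C.$$
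It is of *soft type* if the same holds with $d^S_T$ in place of $d^H_T$.

Multiplying an estimator by a deterministic factor $1+O(t_\epsilon)$ affects none of the rates below, so we use the same terms for such multiples.

**Proposition 1.** *The LVGP and heavy-tailed rules are of hard type. The narrow Laplace median is of soft type.*

**Proof.** For heavy tails set $b=1$. For the first two families,
$$\mathbb E\big(|\theta-by|\ \big|\ y,\ \theta\ne0\big)\le C.\tag{7}$$
For LVGP this follows from (5). For heavy tails, the conditional density of $v=\theta-y$ is proportional to $e^{-v^2/2}\gamma(y+v)/\gamma(y)$, and the last ratio lies between $ce^{-C|v|}$ and $Ce^{C|v|}$.

Let $\Omega(y)$ be the posterior odds of $\theta\neq0$. Then $m=(\log\Omega)'$ is the posterior mean given $\theta\ne0$. It is positive for $y>0$, and $|m(y)-by|\le C$. Also $\Omega(0)\ge\epsilon^C$ and $\Omega(y)\le we^{y^2/2}$. Hence $\Omega(T)=1$ has a unique positive root, which is continuous in $\epsilon$ and satisfies $\sqrt{32}L\le T\le CL$. For small $\epsilon$ we have $m\ge T/3$ on $[T/2,\infty)$, so
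$$\Omega(y)\le e^{-T(T-y)/3}\ \text{ on }[T/2,T],\qquad \Omega(y)\ge e^{T(y-T)/3}\ \text{ on }[T,\infty).$$

The posterior mean is $m\Omega/(1+\Omega)$. It is at most $CTe^{-T^2/6}\le C\epsilon$ on $[0,T/2]$. For $y\ge T/2$ it differs from $b\,d_T^H(y)$ by at most $C+C(y+T)e^{-T|y-T|/3}$. This gives the three required bounds.

The posterior median vanishes on $[0,T]$. For $y>T$, Markov's inequality and (7) show that its distance to $by$ is at most
$$\frac{C}{1-1/\Omega(y)}\le C+\frac{C}{T(y-T)}.$$
Its modulus is also at most $2\mathbb E(|\theta|\mid y)\le Cy$. Since $\int_0^1\min(T,1/(Tv))\,dv\le C$, the bounds hold again.

For the narrow Laplace median take $T=6L$. The posterior masses of $\{0\}$, $(0,\infty)$ and $(-\infty,0)$ are proportional to $1$, $p_+$ and $p_-$, where
$$p_\pm=\frac T2\int_0^\infty e^{(\pm y-T)\theta-\theta^2/2}\,d\theta .$$
If $0\le y\le T/2$, then $p_\pm\le1$ and the median is $0$. If $0\le y\le T+2$, it lies between $0$ and the median of $\mathcal N(y-T,1)$ conditioned to be positive, so it is bounded. If $y\ge T+2$, then $p_+\ge4T$ and $p_-\le1/2$. The interval $[y-T-2,\,y-T+2]$ then has posterior mass greater than $1/2$. □

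## 3 Maxisets and associated functional spaces

Write $R_\epsilon(f)=\mathbb E\|\hat f_\epsilon-f\|_1$. The maxiset of the rule is
$$MS(\hat f_\epsilon)=\{f:\ R_\epsilon(f)=O(t_\epsilon^\alpha)\text{ as }\epsilon\to0\}.$$

### 3.1 Functional spaces

For a set of indices $\Lambda$ and a set $A\subset(0,\infty)$, put
$$\nu(\Lambda)=\sum_{(j,k)\in\Lambda}2^{-j/2},\qquad \nu_f(A)=\nu\{I:|\beta_I|\in A\},\qquad \ell(\lambda)=\sqrt{\log(1/\lambda)}.$$
All estimates in $\lambda$ refer to $\lambda\to0$.

**Definition 2.** We say that

- $f\in B$ if $2^{-j/2}\sum_k|\beta_{jk}|=O(2^{-j\alpha/2})$;
- $f\in W$ if $\nu_f[\lambda,\infty)=O(\lambda^{\alpha-1})$;
- $f\in V$ if $\nu_f[\lambda,\ \lambda+\lambda/\ell(\lambda)]=O(\lambda^{\alpha-1})$;
- $f\in W^+$ if $\nu_f[\lambda,\infty)=O(\ell(\lambda)\lambda^{\alpha-1})$.

Here $B$ is the Besov sequence space $B^{s/(2s+1)}_{1,\infty}$, and $W$ is the weak Besov space associated with $L_1$. Thus $B\cap W$ is the classical $L_p$ maxiset with $p$ set equal to $1$. We call the intervals in the definition of $V$ *shells*.

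For $f\in B$, the series
$$H_\lambda f=\sum_I\beta_I\mathbf 1\{|\beta_I|\le\lambda\}\psi_I,\qquad S_\lambda f=\sum_I\operatorname{sign}(\beta_I)\min(|\beta_I|,\lambda)\,\psi_I$$
converge absolutely in $L_1$. They are the residuals of hard and soft thresholding without noise.

**Definition 3.**
$$\mathcal H=\{f\in B\cap V:\ \|H_\lambda f\|_1=O(\lambda^\alpha)\},\qquad \mathcal S=\{f\in B\cap W^+:\ \|S_\lambda f\|_1=O(\lambda^\alpha)\}.$$

### 3.2 First connections with the risk

**Proposition 2.** $B\cap W\subset\mathcal H\subset\mathcal S$.

**Proof.** The first inclusion follows from $W\subset V$, (2), and
$$\sum_{|\beta_{jk}|\le\lambda}2^{-j/2}|\beta_{jk}|\le\int_0^\lambda\nu_f[u,\infty)\,du.\tag{8}$$
The interval $[\lambda,2\lambda]$ is covered by $O(\ell(\lambda))$ shells. Summing over dyadic intervals gives $V\subset W^+$. Finally, $S_\lambda f=\int_\lambda^\infty (H_uf)\,\lambda u^{-2}du$, as one checks on each coefficient, and $\alpha<1$. □

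The next lemma says that random errors do not cancel.

**Lemma 1.** *Let $(X_I)$ be a finite family of independent integrable variables, and $(X'_I)$ an independent copy. If $\mathbb E|X_I-X_I'|\ge\lambda$ for $I\in\Lambda$, then for every $g\in L_1$,*
$$\mathbb E\Big\|\sum_IX_I\psi_I-g\Big\|_1\ge c\lambda\,\nu(\Lambda).$$

**Proof.** Let $r_I$ be independent random signs. By symmetrization, twice the left side is at least $\mathbb E\|\sum r_I|X_I-X'_I|\psi_I\|_1$. By the inequalities of Jensen and Khintchine, this is at least $c\lambda\int(\sum_\Lambda\psi_I^2)^{1/2}$.

Let $\Sigma_j^2$ be the part of $\sum_\Lambda\psi_I^2$ coming from the levels up to $j$. By (2), $\Sigma_j\le C2^{j/2}$, so
$$\Sigma_j-\Sigma_{j-1}\ge c2^{-j/2}(\Sigma_j^2-\Sigma_{j-1}^2).$$
Sum over $j$ and integrate. □

## 4 Maxiset results under $L_1$ loss

### 4.1 Exact maxisets

**Theorem 1.** *Let $s>0$. Every rule of hard type has maxiset $\mathcal H$, and every rule of soft type has maxiset $\mathcal S$.*

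**Proof.** Put $\lambda=\epsilon T$. Then $\lambda\asymp t_\epsilon$ and $\lambda/\epsilon\asymp\ell(\lambda)$. By continuity, $\lambda$ takes all small positive values as $\epsilon\to0$.

*Step 1.* Let $f$ be in the maxiset. Applying (3) to $\hat f_\epsilon-f$ at level $j_\epsilon$ gives $f\in B$.

For any $f\in B$, the levels $j\ge j_\epsilon$ contribute $O(t_\epsilon^\alpha)$ to $\sum2^{-j/2}|\beta_{jk}|$. They therefore contribute $O(\lambda^\alpha)$ to the risk, to $\|H_\lambda f\|_1$, to $\|S_\lambda f\|_1$ and to $\lambda\nu_f[\lambda/4,\infty)$. We ignore them from now on.

If $|\theta|\ge2T$ and $|Z|,|Z'|<T-1$, Definition 1 gives
$$|d(\theta+Z)-d(\theta+Z')|\ge|Z-Z'|-2C.$$
The expectation of the left side is thus bounded below by a positive constant. For $f$ in the maxiset, Lemma 1 yields $\epsilon\,\nu_f[2\lambda,\infty)=O(\lambda^\alpha)$, that is, $f\in W^+$. So the maxiset lies in $B\cap W^+$, as do $\mathcal H$ and $\mathcal S$. In the remaining steps $f\in B\cap W^+$.

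*Step 2.* Suppose that, in noise units, each coefficient $\theta$ is perturbed by a variable of mean modulus at most
$$C\,\mathbf 1\{|\theta|\ge T/4\}+C\epsilon.\tag{9}$$
By (2), the risk changes by at most
$$C\epsilon\,\nu_f[\lambda/4,\infty)+C\epsilon^22^{j_\epsilon/2}=O(\lambda^\alpha).\tag{10}$$
Since $e^{-T^2/32}\le\epsilon$, the bound (9) holds for the difference between $d(\theta+Z)$ and the corresponding thresholding rule at $\theta+Z$. It also holds for $d^S_T(\theta+Z)-d_T^S(\theta)$ and for $Z\mathbf 1\{|\theta+Z|>T\}$.

For a rule of soft type we obtain $R_\epsilon(f)=\|S_\lambda f\|_1+O(\lambda^\alpha)$, which proves the claim. For a rule of hard type we obtain
$$R_\epsilon(f)=\mathbb E\Big\|\sum_I\beta_I\mathbf 1\{|y_I|\le\lambda\}\psi_I\Big\|_1+O(\lambda^\alpha).\tag{11}$$

*Step 3.* If $|\beta_I|$ lies in the shell starting at $\lambda$, then $0\le|\beta_I|-\lambda\le C\epsilon$, so $c\le\mathbb P(|y_I|\le\lambda)\le1/2$. Lemma 1 and (11) show that the maxiset lies in $V$.

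Now let $f\in V$. The mean $L_1$ distance between the sum in (11) and $H_\lambda f$ is at most
$$C\sum_{j,k}2^{-j/2}|\beta_{jk}|\exp\Big(-\frac{(|\beta_{jk}|-\lambda)^2}{2\epsilon^2}\Big).$$
Moduli outside $[\lambda/2,2\lambda]$ contribute $O(e^{-T^2/8})=O(\epsilon)$. Cover $[\lambda/2,2\lambda]$ by consecutive intervals of length $\epsilon$. Each is covered by a bounded number of shells, so it has $\nu_f$-measure $O(\lambda^{\alpha-1})$. Summing the Gaussian factors gives $O(\lambda^\alpha)$. Hence $R_\epsilon(f)=\|H_\lambda f\|_1+O(\lambda^\alpha)$. □

### 4.2 When are the maxisets classical?

A *pattern* is a finite nonempty sum $g=\sum_{I\in\Lambda}\pm\psi_I$. Its *gain* is $\nu(\Lambda)/\|g\|_1$, and its *depth* is the least $J$ such that all its levels are below $J$. The basis has *property (D)* if the gains of all patterns are bounded. This is a weighted form of the superdemocracy of [Konyagin and Temlyakov, 1999].

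**Theorem 2.** *Let $s>0$.*

1. *If (D) holds, then $B\cap W=\mathcal H=\mathcal S$.*
2. *If (D) fails, then $B\cap W\subsetneq\mathcal H\subsetneq\mathcal S$. Moreover, $\mathcal H$ is not stable under changes of sign of the coefficients.*

**Theorem 3.** *Strömberg's piecewise linear basis has property (D). The Haar basis does not: for every $m\ge1$ it has a pattern of depth at most $2m$ and gain at least $m/2$.*

The proof of Theorem 2 uses the following construction. Let $g$ have depth $J$ and gain $\Gamma$. By (2) and (3),
$$\Gamma\le CJ,\qquad c2^{-J/2}\le\|g\|_1\le C2^{J/2}.$$
By periodization, $2^{n/2}g(2^n\cdot)$ is a pattern with the same gain, on levels shifted by $n$. Given a small $u$ with $J\le\ell(u)$, choose $n$ such that
$$2^{n/2}\|g\|_1\le u^{\alpha-1}<2^{(n+1)/2}\|g\|_1 .$$
We call $G=u\,2^{n/2}g(2^n\cdot)$ the *block* with pattern $g$ and amplitude $u$. Its nonzero coefficients are $\pm u$, and
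$$\|G\|_1\asymp u^\alpha,\qquad \nu_G(\{u\})\asymp\Gamma u^{\alpha-1}.\tag{12}$$
Since $2^J\le2^{\ell(u)}=u^{-o(1)}$, its levels satisfy $2^j=u^{2\alpha-2+o(1)}$, uniformly in $g$. So there is $u_0\le1/4$, independent of $g$, such that for $u\le u_0$ they satisfy
$$u^{\alpha-1}\le2^j\le u^{\alpha-2}.\tag{13}$$

**Lemma 2.** *Let $G_i$ be blocks whose amplitudes satisfy $u_1\le u_0$ and $u_{i+1}\le u_i^{2/(1-\alpha)}$. Then they occupy disjoint levels, and $f=\sum_iG_i$ belongs to $\mathcal S$.*

**Proof.** By (13), the levels are disjoint and $\|G_i\|_2^2\le2u_i^\alpha$, so $f\in L_2$. At a level of $G_i$, (3), (12) and (13) give
$$2^{-j/2}\sum_k|\beta_{jk}|\le Cu_i^\alpha\le C2^{-j\alpha/2}.\tag{14}$$
Finally,
$$\nu_f[\lambda,\infty)\le C\sum_{u_i\ge\lambda}\ell(u_i)u_i^{\alpha-1}\le C\ell(\lambda)\lambda^{\alpha-1},\qquad \|S_\lambda f\|_1\le C\sum_i\min(1,\lambda/u_i)\,u_i^\alpha\le C\lambda^\alpha .\quad\square$$

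**Proof of Theorem 2.** Assume (D). Let $f\in\mathcal S$ and $N(\lambda)=\nu_f[\lambda,\infty)$. Divide $[\lambda/2,\lambda)$ into $K$ equal intervals. One of them, $[a,a')$, has $\nu_f$-measure at most $N(\lambda/2)/K$. The coefficients of $(S_{a'}f-S_af)/(a'-a)$ are $\pm1$ where $|\beta_I|\ge a'$, zero where $|\beta_I|<a$, and at most $1$ in modulus otherwise. By (D) and (2),
$$N(\lambda)\le CK\lambda^{\alpha-1}+CN(\lambda/2)/K,$$
with $C$ independent of $K$. Fix $K\ge2C$. Then $F(\lambda)=\lambda^{1-\alpha}N(\lambda)$ satisfies $F(\lambda)\le CK+2^{-\alpha}F(\lambda/2)$. Since $F(\lambda)=O(\ell(\lambda))$, iteration shows that $F$ is bounded near $0$. Thus $f\in W$.

Now assume that (D) fails. Take patterns with depths $J_i$ and gains $\Gamma_i\to\infty$, and form $f$ as in Lemma 2. Then $f\in\mathcal S$, while $f\notin V$ by (12). So $\mathcal H\ne\mathcal S$.

Next, for $0\le l<J_i$, multiply level $n_i+l$ of $G_i$ by $1+l/J_i$, where $n_i$ is the shift used for $G_i$. Call the result $\tilde G_i$, and let $\tilde f=\sum\tilde G_i$. Then $\tilde f\in B$, and $\tilde f\notin W$ by (12).

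The moduli of the coefficients of $\tilde G_i$ lie in $[u_i,2u_i)$, and those of different levels are at least $u_i/\ell(u_i)$ apart. A shell therefore contains the moduli of a bounded number of levels, and (14) gives $\tilde f\in V$.

The operator $H_\lambda$ sends $\tilde G_i$ to $0$ if $\lambda<u_i$. Otherwise $H_\lambda\tilde G_i$ is obtained by multiplying the levels of $G_i$ by a sequence that increases within $[1,2]$ and then vanishes. Summation by parts and the bound on $P_j$ in (2) give $\|H_\lambda\tilde G_i\|_1\le Cu_i^\alpha$. Hence $\tilde f\in\mathcal H\setminus W$.

By Lemma 1, the signs in each $\tilde G_i$ can be changed so that its norm is at least $c\Gamma_iu_i^\alpha$. For the resulting function $f'$, the $i$th block is $H_{2u_i}f'-H_{u_i/2}f'$. So $f'\notin\mathcal H$. □

**Proof of Theorem 3.** The first assertion is proved in the Appendix. For the Haar basis, let $r_j=2^{-j/2}\sum_k\psi_{jk}$ be the Rademacher functions, and consider the Riesz products
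$$\mu_m=\prod_{i=0}^{m-1}(1+r_{2i}),\qquad\mu_0=1.$$
The function $\mu_i$ equals $2^i$ on $2^i$ dyadic intervals of length $4^{-i}$, and vanishes elsewhere. So $\mu_{i+1}-\mu_i=\mu_ir_{2i}$ is a sum of $2^i$ Haar functions of level $2i$. Therefore $\mu_m-1$ is a pattern with $\nu(\Lambda)=m$. Its norm is at most $2$, because $\mu_m$ is a probability density. □

**Remark 1.** Products of this kind are the classical way to show that the Haar basis is conditional in $L_1$. Related examples occur in greedy approximation [Dilworth et al., 2002] and in weighted weak-$\ell_1$ estimates [Cohen et al., 2003]. Using every second level gives a Cantor measure of dimension $1/2$, whose nonzero $L_2$-normalized coefficients are all equal.

## 5 Lower bounds for Gaussian priors and for posterior means

Could other hyperparameters enlarge the maxiset of a Gaussian rule to $\mathcal S$? Could a posterior mean reach $\mathcal S$, if we allow any symmetric prior? When (D) fails, the answer to both questions is no. No regularity in $\epsilon$ is assumed here, and the prior may depend on $s$.

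**Theorem 4.** *Let $s>0$, and let $\hat f_\epsilon$ have the form (4). Suppose that it is either*

*(a) a Gaussian rule, or*

*(b) the posterior mean for an arbitrary symmetric prior on $\mathbb R$, depending on $\epsilon$.*

*If (D) fails, then $\mathcal S\not\subset MS(\hat f_\epsilon)$. For the Haar basis there is $f\in\mathcal S$ such that*
$$\limsup_{\epsilon\to0}\frac{R_\epsilon(f)}{L\,t_\epsilon^\alpha}>0\ \text{ in case (a)},\qquad \limsup_{\epsilon\to0}\frac{R_\epsilon(f)}{L^{\alpha/2}\,t_\epsilon^\alpha}>0\ \text{ in case (b)}.$$
*Both bounds are sharp. For every $f\in\mathcal S$, the LVGP rules have $R_\epsilon(f)=O(Lt_\epsilon^\alpha)$, and a posterior mean that does not depend on $s$ or $f$ has $R_\epsilon(f)=O(L^{\alpha/2}t_\epsilon^\alpha)$.*

The proof rests on the following alternative between a large bias and a jump.

**Proposition 3.** *Suppose that $\mathbb E|d(Z)|\le\epsilon^{\alpha/3}$. The following holds for $\epsilon\le\epsilon_0$, where $\epsilon_0$ and $c$ depend only on $\alpha$.*

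*(a) If $d$ is a Gaussian rule and $Y\ge4$, then either $d(Y)\le Y/2$, or $d(y+4)-d(y)\ge cy$ for some $y\in[cL,Y]$.*

*(b) If $d$ is the posterior mean for a symmetric prior and $2\le Y\le L^{3/2}$, then either $d(Y)\le Y/2$, or $d(y+4)-d(y)\ge cL^2/y$ for some $y\in[1,Y]$.*

**Proof of Proposition 3.** Assume $d(Y)>Y/2$.

(a) By (5), both the mean and the median satisfy $d(x)\le bx$ for $x\ge0$. Hence $b>1/2$. Let $T$ be the least $x\ge0$ with $\Omega(x)\ge1$. For $x\ge T+3$ we have $\Omega(x)\ge e^{9/4}>9$. The mean is then at least $0.9\,bx$ and the median at least $bx-1$, so $d(x)\ge x/6$. Thus $\mathbb P(Z\ge T+3)\le2\epsilon^{\alpha/3}$, which gives $T\ge cL$.

On $[0,T-1]$, the median is zero and the mean is at most $Te^{-T/4}\le2$. Therefore $T-1<Y$, and $y=T-1$ has the required properties.

(b) Let $M$ be the moment generating function of the posterior at the observation $0$. Then $d=M'/M$, $M\ge1$ and $M'(0)=0$. The function $M''$ is log-convex, since it is a Laplace transform of a positive measure. By symmetry it is nondecreasing on $[0,\infty)$.

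Since $d$ is monotone, $d(1)\le4\epsilon^{\alpha/3}$. Hence $M(1)\le2$ and
$$M''(0)\le M'(1)\le8\epsilon^{\alpha/3}<1.$$
As $M'(Y)\ge d(Y)>1$, there is $y\in(1,Y)$ with $M'(y)=1$. At this point $d(y)\le1$, $M(y)\le1+y$ and $M''(y)\ge1/y$. Log-convexity gives
$$h:=\frac{M'''(y)}{M''(y)}\ge\frac1y\log\frac{M''(y)}{M''(0)}\ge\frac{cL^2}{y}\ge cL^{1/2},$$
and $M'''\ge hM''$ on $[y,\infty)$. Integrating this inequality twice, we get
$$M(y+1)\le y+2+M'(y+1)/h .$$
It also gives $M''(y+v)\ge e^{hv}/y$ for $v\ge0$, so $M'(y+1)\ge(e^h-1)/(hy)$. For small $\epsilon$ this exceeds $h(y+2)$, because $h$ is large and $y\le Ch^3$. Therefore $d(y+1)\ge h/2$, while $d(y)\le1$. □

**Proof of Theorem 4.** *Lower bounds.* If $R_\epsilon(0)>\epsilon^{\alpha/2}$ along a sequence tending to $0$, take $f=0$. Otherwise, (3) at level $j_\epsilon-1$ gives, for small $\epsilon$,
$$\mathbb E|d(Z)|\le CL\epsilon^{\alpha/2}\le\epsilon^{\alpha/3}.$$

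Fix a small $\epsilon$ and a pattern $g$ of depth at most $L/2$ and gain at least $\Gamma$, where $1\le\Gamma\le L$. Apply Proposition 3 with
$$Y=L\Gamma^{1/\alpha}\ \text{ in case (a)},\qquad Y=L\Gamma^{1/2}\ \text{ in case (b)}.$$
We choose a block with amplitude $u\in[\epsilon,\sqrt\epsilon]$. For such $u$ we have $\ell(u)\ge L/2$, and by (13) the levels of the block are below $j_\epsilon$. The next two bounds hold for every $f$ that agrees with the block on those levels.

If $d(Y)\le Y/2$, take the block with pattern $\psi_{00}$ and amplitude $u=\epsilon Y$. It occupies one level. Each of its coefficients is estimated with error at least $u/2$, with probability at least $1/2$. By (3) and (12),
$$R_\epsilon(f)\ge cu^\alpha=c\,(Y/L)^\alpha\,t_\epsilon^\alpha .$$

Otherwise, let $y$ be given by Proposition 3 and put $\delta=d(y+4)-d(y)$. Take the block with pattern $g$ and amplitude $u=\epsilon y$. Since $d$ is odd and monotone, $\mathbb E|d(\pm y+Z)-d(\pm y+Z')|\ge c\delta$. Lemma 1 and (12) give
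$$R_\epsilon(f)\ge c\,\epsilon\delta\,\Gamma u^{\alpha-1}=c\,\Gamma\,\frac{\delta}{y}\Big(\frac yL\Big)^\alpha t_\epsilon^\alpha .$$
In case (a) this is at least $c\Gamma t_\epsilon^\alpha$. In case (b) it is at least $c\Gamma(L/Y)^{2-\alpha}t_\epsilon^\alpha$.

With our choice of $Y$, both alternatives give
$$R_\epsilon(f)\ge c\,\Gamma\,t_\epsilon^\alpha\ \text{ in case (a)},\qquad R_\epsilon(f)\ge c\,\Gamma^{\alpha/2}\,t_\epsilon^\alpha\ \text{ in case (b)}.\tag{15}$$
Carry this out along a sequence $\epsilon_i$ that decreases fast enough for Lemma 2 to apply, and let $f\in\mathcal S$ be the sum of the blocks. Then (15) holds at every $\epsilon_i$. If (D) fails, we can arrange $\Gamma_i\to\infty$. For the Haar basis, Theorem 3 with $m=\lfloor L/4\rfloor$ allows $\Gamma=L/10$. This proves the lower bounds.

*Upper bounds.* Let $f\in\mathcal S$. For an LVGP rule, use (11). The coefficients above $2\lambda$ contribute $O(\epsilon)$. By (8) and $f\in W^+$, the others contribute $O(\ell(\lambda)\lambda^\alpha)=O(Lt_\epsilon^\alpha)$.

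For (b) we use a geometric prior on a grid, of the kind proposed by Mallows and studied in [Johnstone, 1994]. Put $h=L^{1/2}$ and $T=4L^{3/2}$. Give $\theta\in h\mathbb Z$ a mass proportional to $e^{-T|\theta|}$. The posterior weights are proportional to $\exp(y\theta-T|\theta|-\theta^2/2)$. For $|y|\le T/2$,
$$|d(y)|\le2\sum_{n\ge1}nh\,e^{-2nL^2}\le C\epsilon .$$
For every $y$, the exponent is $1$-strongly concave in $\theta$ and maximal at $d_T^S(y)$. The posterior mode is therefore within $h$ of $d_T^S(y)$. The weight $n$ steps from the mode is at most $e^{-n(n-1)h^2/2}$ times that of the mode. Hence $|d-d_T^S|\le Ch$.

It follows that $\mathbb E|d(\theta+Z)-d^S_T(\theta)|\le Ch\mathbf 1\{|\theta|\ge T/4\}+C\epsilon$. With $\lambda=\epsilon T$, the computation (10) gives
$$R_\epsilon(f)\le\|S_\lambda f\|_1+C\epsilon h\,\nu_f[\lambda/4,\infty)+O(t_\epsilon^\alpha).$$
Since $\epsilon h\,\ell(\lambda)\le\lambda$, this is $O(\lambda^\alpha)=O(L^{\alpha/2}t_\epsilon^\alpha)$. □

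**Remark 2.** [Johnstone and Silverman, 2005] point out that a posterior mean can suffer under losses of exponent at most $1$, because it sets no coefficient to zero. The obstruction in Theorem 4 is different. It persists when the error on null coefficients is negligible, and it also affects Gaussian medians, which are thresholding rules.

## 6 Appendix: Strömberg's wavelet has property (D)

Let $z=2-\sqrt3$ and $\Delta(x)=(1-|x|)_+$. Up to a normalizing constant, the piecewise linear orthonormal wavelet of [Strömberg, 1983] is
$$\psi(x)=\sum_{l\ge1}(-z)^{l-1}\Delta(x-l)+\sum_{l\le1}a_l\,\Delta(2x-l),$$
where $a_1=-\sqrt3-1$ and $a_l=(2\sqrt3-2)(-z)^{-l}$ for $l\le0$. See [Wojtaszczyk, 1997, Chapter 1] for its values at the knots. We show that the geometric tails in a pattern cannot cancel.

Regard a pattern $g$ as a periodic function on $\mathbb R$, with coefficients $c_{jk}\in\{0,\pm1\}$ periodic in $k\in\mathbb Z$. Set $c_{-1,k}=0$. Measures, integrals and counts over periodic sets are taken per period. Grouping the hat functions by width gives
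$$g(x)=\sum_{i\ge0}2^{i/2}\sum_l(p_{il}+q_{il})\,\Delta(2^ix-l),\tag{16}$$
where
$$p_{il}=\sum_{k<l}c_{ik}(-z)^{l-k-1},\qquad q_{il}=2^{-1/2}\sum_{2k+1\ge l}c_{i-1,k}\,a_{l-2k}.$$
Let $\rho'_{il}$ be the least value of $l-k-1$ among the nonzero terms of $p_{il}$. Let $\rho''_{il}$ be the least value of $2k+1-l$ among those of $q_{il}$. Empty minima are infinite. Since $z<1/2$,
$$|p_{il}|\asymp z^{\rho'_{il}},\qquad |q_{il}|\le Cz^{\rho''_{il}}.$$
Let $K$ and $D$ be large integers, to be fixed later. The constants below do not depend on them.

*Step 1: cutting the tails.* Put
$$E_i=\{l:\min(\rho'_{il},\rho''_{il})<D\},\qquad A_i=\bigcup_{l\in E_i}2^{-i}(l-1,l+1),\qquad N=\sum_i2^{i/2}|A_i|.$$
Each $E_i$ is a union of runs of $D$ consecutive integers. It contains $k+1$ whenever $c_{ik}\ne0$, so $N\ge\nu(\Lambda)$.

Let $g^\flat$ be the part of (16) with $l\in E_i$. Fix an integer $r\ge D$. Indices $l$ with $\rho'_{il}=r$ are more than $D$ apart, so the coefficients at which the minimum is attained generate disjoint runs in $E_i$. There are thus at most $\#E_i/D$ such indices. The same holds for $\rho''$. Summing over $r$ and $i$,
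$$\|g-g^\flat\|_1\le Cz^DN/D.\tag{17}$$

*Step 2: good points.* The sets $F_i=A_i\setminus\bigcup_{i'>i}A_{i'}$ are disjoint. Summing a geometric series at each point gives $\sum_i2^{i/2}|F_i|\ge N/4$.

For $x\in F_i$ let $U(x)=x+2^{-i}[-10,10]$. Call $x$ *good* if

- $U(x)$ contains no boundary point of $A_i,\dots,A_{i+K}$, and
- $\bigcup_{i'>i+K}A_{i'}$ covers at most $1/120$ of $U(x)$.

The set $A_{i'}$ has at most $2^{i'+1}|A_{i'}|/D$ boundary points. Use this for the first condition, and Markov's inequality for the second. The points of the sets $F_i$ that are not good, weighted by $2^{i/2}$, have total measure at most
$$C\sum_i2^{i/2}\Big(\sum_{i'=i}^{i+K}\frac{2^{i'-i}|A_{i'}|}{D}+\sum_{i'>i+K}|A_{i'}|\Big)\le CN\Big(\frac{2^{K/2}}D+2^{-K/2}\Big).$$
Fix $K$ large. For all large $D$, the sets $F_i^*\subset F_i$ of good points then satisfy
$$\sum_i2^{i/2}|F_i^*|\ge N/8.\tag{18}$$

*Step 3: a kink near each good point.* Let $x\in F_i^*$. Then $U(x)$ lies in $A_i$ and misses $A_{i+1}$. On $U(x)\cap F_i$, the function $g^\flat$ equals the sum $\Phi$ of its terms with first index at most $i$. This sum is continuous and affine on each cell of the grid $2^{-i}\mathbb Z$. Put $\Phi_l=2^{-i/2}\Phi(2^{-i}l)$ and
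$$\kappa_k=\Phi_{2k+1}-\tfrac12(\Phi_{2k}+\Phi_{2k+2}).$$
Terms with first index below $i$ do not contribute to $\kappa_k$. So for knots in $U(x)$ we have $\kappa_k=\kappa_k'+\kappa_k''$, where the two parts come from $p_{il}$ and $q_{il}$.

If $c_{il}\ne0$, then $2^{-i}(l+\frac12)\in A_{i+1}$. Hence $p_{i,l+1}=-zp_{il}$ for consecutive knots in $U(x)$. Since $z+1/z=4$,
$$\kappa'_k=3p_{i,2k+1},\qquad \kappa_k'=z^2\kappa'_{k-1}.$$
The values of $a_l$ give
$$\kappa_k''=-\sqrt6\sum_{n\ge0}\vartheta_n\,c_{i-1,k+n},\qquad\vartheta_0=1,\quad\vartheta_n=(3-\sqrt3)z^{2n-1}\ \ (n\ge1).$$
We have $\sum_{n'>n}\vartheta_{n'}\le0.4\,\vartheta_n$ for all $n$. Let $n(k)$ be the least $n\ge0$ with $c_{i-1,k+n}\neq0$, and set $\vartheta_\infty=0$. Then
$$0.6\,\vartheta_{n(k)}\le|\kappa''_k|/\sqrt6\le1.4\,\vartheta_{n(k)}.$$

Let $2k_0+1$ be an odd integer nearest to $2^ix$. Take $k=k_0$ if $c_{i-1,k_0-1}=0$, and $k=k_0-1$ otherwise. In both cases $n(k-1)\ge n(k)$, so $|\kappa''_{k-1}|\le\frac73|\kappa_k''|$. Therefore
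$$|\kappa_k-z^2\kappa_{k-1}|=|\kappa''_k-z^2\kappa''_{k-1}|\ge\tfrac12|\kappa_k''|,$$
and so $|\kappa_k'|+|\kappa_k''|\le C(|\kappa_k|+|\kappa_{k-1}|)$. Since $2k+1\in E_i$, either $\rho'_{i,2k+1}<D$ or $2n(k)<D$. Thus $|\kappa_k'|+|\kappa_k''|\ge cz^D$.

It follows that $|\Phi|\ge c2^{i/2}z^D$ at some knot within six cells of $x$. An affine function keeps at least half of its endpoint modulus on at least a third of a cell. The set $U(x)\setminus F_i$ has measure at most a sixth of a cell. Hence
$$\int_{U(x)\cap F_i}|g^\flat|\ge c\,2^{-i/2}z^D.$$

*Step 4: conclusion.* Integrating over $x\in F_i^*$ gives $\int_{F_i}|g^\flat|\ge cz^D2^{i/2}|F_i^*|$. Sum over $i$ and use (17) and (18):
$$\|g\|_1\ge(c-C/D)\,z^DN.$$
Fix $D$ large. Since $N\ge\nu(\Lambda)$, property (D) follows. □
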